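# A short proof that uncertainty of learning in games grows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheung, Piliouras and Tao (2022) studied Multiplicative Weights Update (MWU) in zero-sum games with a random initial condition. They proved that the differential entropy grows linearly while enough probability stays away from the boundary of the strategy space, and deduced that the distribution escapes toward the boundary. Their proof relies on a term-by-term expansion of a Jacobian determinant. We give a self-contained proof in which one matrix inequality replaces the expansion, its error estimates, and the separate proof that the update is injective. The resulting theorem is stronger: it holds for every step-size, the entropy never decreases, and the escape occurs in all but $O(\log T)$ of the first $T$ rounds. We also treat MWU in one-population games and Optimistic MWU in coordination games.

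## 1 INTRODUCTION

An observer of learning agents rarely knows their initial beliefs exactly. She can describe what she knows by a probability distribution, and ask whether learning concentrates this distribution or spreads it out. Cheung, Piliouras & Tao (2022), henceforth CPT, measured the spread by *differential entropy* (DE).

Their main result concerns MWU with a small step-size in a non-trivial zero-sum game. The DE gains a fixed amount in each round in which enough probability lies in the interior of the strategy space (their Theorems 4.2 and 4.3). A distribution with bounded initial support cannot sustain this growth, so most of its mass lies near the boundary infinitely often. They call this the "grand escape" (their Theorem 4.5).

The work in that proof lies in the Jacobian analysis imported from Cheung & Piliouras (2019), which has four parts:

1. The determinant is expanded in powers of the step-size $\epsilon$ by the Leibniz formula.
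2. A calculation with expectations identifies the coefficient of $\epsilon^2$ as a variance.
3. The terms of every higher order are counted and bounded.
4. A separate argument shows that the update is injective for small $\epsilon$.

The third part forces a dimension-dependent bound on $\epsilon$. It also leaves open a loss of entropy near the boundary, which CPT must weigh against the gain in the interior.

**Our Contributions.** We prove the three theorems without these steps. Writing the derivative of the logit map as a covariance matrix turns the Jacobian determinant into
$$\det(\mathbf I+\epsilon^2\mathbf M^\top\mathbf M),\qquad M_{jk}=\sqrt{x_jy_k}\,(A_{jk}-a_j-b_k),$$
where $\mathbf A$ is the payoff matrix, $\mathbf x,\mathbf y$ are the current strategies, and $a_j,b_k$ are row and column shifts. This determinant is at least $1+\epsilon^2\sum_{j,k}M_{jk}^2$. The growth rate can be read off from the entries of $\mathbf M$, and the same inequality proves injectivity. There is no remainder term and no condition on the step-size.

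The proof is in Sections 3 and 4.1. Section 4.2 and Appendix A treat the two other systems highlighted by CPT, and are not needed for the main theorem. We do not revisit their supplementary results on other regularizers, perturbed payoffs, or Optimistic MWU in one-population games.

**Further Related Work.** The model, the use of the change-of-variables formula for DE, and the derivation of the escape from a logarithmic upper bound are those of CPT. The quantity $\sum_{j,k}M_{jk}^2$ is the variance that Cheung & Piliouras (2019) found as the second-order coefficient, and bounding it by the distance from triviality is their idea. Cheung & Piliouras (2020) and Cheung & Tao (2020) extend the expansion to other algorithms and games.

The closest later result is Proposition 4.2 of Feng, Piliouras & Wang (2024). It states linear DE growth for MWU in different coordinates, for $\epsilon<\min\{1,1/\|\mathbf A\|_2^2\}$ and with an unspecified constant, so it does not give CPT's explicit bounds. As we recall it, its proof also uses positive semidefiniteness to control a determinant, and we claim no novelty for that idea. The underlying skew-gradient structure is described by Wibisono, Tao & Piliouras (2022).

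Our matrix identities are textbook facts, and proving injectivity by integrating the Jacobian along a segment is classical. Our contribution is to combine them so that a single inequality gives the full quantitative theorem. For games with a fully mixed equilibrium, convergence of individual trajectories to the boundary was shown by Bailey & Piliouras (2018) and Cheung (2018).

## 2 MODEL

Logarithms are natural, $\mathbf e_j$ is the $j$-th unit vector, and $\|\mathbf M\|_F^2=\sum_{j,k}M_{jk}^2$. As in CPT's analysis, all payoffs lie in $[-1,1]$.

**MWU.** An agent with cumulative payoff vector $\mathbf p$ plays the mixed strategy given by the logit map $x_j(\mathbf p)=e^{p_j}/\sum_\ell e^{p_\ell}$. The derivative of this map is
$$\operatorname{diag}(\mathbf x)-\mathbf x\mathbf x^\top=\sum_jx_j(\mathbf e_j-\mathbf x)(\mathbf e_j-\mathbf x)^\top=\mathbf L_{\mathbf x}\mathbf L_{\mathbf x}^\top,\tag{1}$$
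where $\mathbf L_{\mathbf x}$ is the matrix whose $j$-th column is $\sqrt{x_j}\,(\mathbf e_j-\mathbf x)$.

**Two-Player Zero-Sum Games.** Let $\mathbf A$ be an $n\times m$ matrix. The state is $\mathbf z=(\mathbf p,\mathbf q)\in\mathbb R^n\times\mathbb R^m$, and the players use the logit strategies $\mathbf x=\mathbf x(\mathbf p)$ and $\mathbf y=\mathbf y(\mathbf q)$. MWU with step-size $\epsilon>0$ in the game $(\mathbf A,-\mathbf A)$ is the iteration $\mathbf z^{t+1}=f(\mathbf z^t)$, where
$$f(\mathbf p,\mathbf q)=\big(\mathbf p+\epsilon\mathbf A\mathbf y(\mathbf q),\ \mathbf q-\epsilon\mathbf A^\top\mathbf x(\mathbf p)\big).\tag{2}$$

**One-Population Games.** Here $\mathbf A$ is $n\times n$, the state is $\mathbf z=\mathbf p\in\mathbb R^n$, and the update is $f(\mathbf p)=\mathbf p+\epsilon\mathbf A\mathbf x(\mathbf p)$.

**Random Initial Conditions.** We keep CPT's standing assumption that $\mathbf z^0$ has a density and finite DE. Fix $\delta\in(0,1]$. The *interior region* $S_1$ consists of the states in which every action has probability at least $\delta$. The *boundary region* $S_2$ is its complement. We write
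$$\lambda_t=\mathbb P[\mathbf z^t\in S_1].$$

## 3 DIFFERENTIAL ENTROPY

A random vector $X$ with density $g$ has DE $h(X)=-\mathbb E[\log g(X)]$. We need two standard facts about a random vector with finite DE.

First, let $f:\mathbb R^d\to\mathbb R^d$ be smooth and injective, with Jacobian $\mathbf J$, and suppose that $\log|\det\mathbf J|$ is bounded. By change of variables, the density of $f(X)$ at $f(\mathbf z)$ is $g(\mathbf z)/|\det\mathbf J(\mathbf z)|$. Hence $h(f(X))$ is finite, and
$$h(f(X))-h(X)=\mathbb E\big[\log|\det\mathbf J(X)|\big].\tag{3}$$

Second, if $X$ takes values in a set $K$ of finite volume, Jensen's inequality gives
$$h(X)\le\log\mathbb E[1/g(X)]\le\log\operatorname{vol}(K).\tag{4}$$

## 4 APPLICATIONS

The growth rate depends on how far the game is from one in which the players do not interact.

**Definition 4.1 (Cheung & Piliouras (2019))** *The distance of $\mathbf A$ from triviality is*
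$$c(\mathbf A)=\min_{\mathbf a,\mathbf b}\Big[\max_{j,k}(A_{jk}-a_j-b_k)-\min_{j,k}(A_{jk}-a_j-b_k)\Big].$$
*The game is non-trivial if $c(\mathbf A)>0$.*

### 4.1 MWU IN TWO-PLAYER ZERO-SUM GAMES

The Jacobian analysis consists of the following inequality.

**Lemma 4.2** *For all real matrices $\mathbf U\in\mathbb R^{n\times n}$ and $\mathbf V\in\mathbb R^{m\times m}$,*
$$\det\begin{bmatrix}\mathbf I&\epsilon\mathbf A\mathbf V\mathbf V^\top\\-\epsilon\mathbf A^\top\mathbf U\mathbf U^\top&\mathbf I\end{bmatrix}\ \ge\ 1+\epsilon^2\|\mathbf U^\top\mathbf A\mathbf V\|_F^2.$$

**Proof:** Let $\mathbf M=\mathbf U^\top\mathbf A\mathbf V$ have singular values $\sigma_i$. By the Schur complement formula and the identity $\det(\mathbf I+\mathbf P\mathbf Q)=\det(\mathbf I+\mathbf Q\mathbf P)$, the determinant equals
$$\det(\mathbf I+\epsilon^2\mathbf A^\top\mathbf U\mathbf U^\top\mathbf A\mathbf V\mathbf V^\top)=\det(\mathbf I+\epsilon^2\mathbf M^\top\mathbf M)=\prod_i(1+\epsilon^2\sigma_i^2)\ge1+\epsilon^2\|\mathbf M\|_F^2.\qquad\square$$

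**Theorem 4.3** *For MWU in a non-trivial zero-sum game, with any step-size $\epsilon>0$, every round $t$ satisfies*
$$h(\mathbf z^{t+1})-h(\mathbf z^t)\ \ge\ \gamma\lambda_t,\qquad\text{where }\ \gamma=\log\Big(1+\tfrac12\epsilon^2\delta^2c(\mathbf A)^2\Big).$$

**Proof:** By (1) and (2), the Jacobian $\mathbf J$ of $f$ is the matrix of Lemma 4.2 with $\mathbf U=\mathbf L_{\mathbf x}$ and $\mathbf V=\mathbf L_{\mathbf y}$. So $\log\det\mathbf J\ge0$ everywhere. It is also bounded above, because the entries of $\mathbf J$ are bounded.

Next, $f(\mathbf z')-f(\mathbf z)=\bar{\mathbf J}(\mathbf z'-\mathbf z)$, where $\bar{\mathbf J}$ is the average of $\mathbf J$ over the segment from $\mathbf z$ to $\mathbf z'$. The averages of $\mathbf L_{\mathbf x}\mathbf L_{\mathbf x}^\top$ and $\mathbf L_{\mathbf y}\mathbf L_{\mathbf y}^\top$ are positive semidefinite, so they can be written as $\mathbf U\mathbf U^\top$ and $\mathbf V\mathbf V^\top$. By Lemma 4.2, $\bar{\mathbf J}$ is invertible. Thus $f$ is injective, and (3) applies in every round.

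It remains to show that $\log\det\mathbf J\ge\gamma$ on $S_1$. The $(j,k)$ entry of $\mathbf L_{\mathbf x}^\top\mathbf A\mathbf L_{\mathbf y}$ is
$$\sqrt{x_jy_k}\,(\mathbf e_j-\mathbf x)^\top\mathbf A(\mathbf e_k-\mathbf y)=\sqrt{x_jy_k}\,(A_{jk}-a_j-b_k),$$
with $a_j=[\mathbf A\mathbf y]_j$ and $b_k=[\mathbf A^\top\mathbf x]_k-\mathbf x^\top\mathbf A\mathbf y$. Let $u$ and $v$ be the largest and smallest of the numbers $A_{jk}-a_j-b_k$. Then $u-v\ge c(\mathbf A)>0$. Keeping only these two entries, we obtain on $S_1$
$$\|\mathbf L_{\mathbf x}^\top\mathbf A\mathbf L_{\mathbf y}\|_F^2\ \ge\ \delta^2(u^2+v^2)\ \ge\ \tfrac12\delta^2c(\mathbf A)^2.\tag{5}$$
Lemma 4.2 now gives $\log\det\mathbf J\ge\gamma$ on $S_1$. $\square$

Since no round loses entropy, the grand escape follows by summation.

**Theorem 4.4** *In the setting of Theorem 4.3, suppose that $\mathbf z^0$ is supported in $[-b,b]^{n+m}$. Then for every $T$,*
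$$\gamma\sum_{t<T}\lambda_t\ \le\ (n+m)\log(2b+2\epsilon T)-h(\mathbf z^0).$$
*Hence, for every fixed $\lambda>0$, we have $\mathbb P[\mathbf z^t\in S_2]\ge1-\lambda$ in all but $O(\log T)$ of the first $T$ rounds.*

**Proof:** By Theorem 4.3, the left side is at most $h(\mathbf z^T)-h(\mathbf z^0)$. Each coordinate moves by at most $\epsilon$ per round, so $\mathbf z^T$ lies in a cube of side $2b+2\epsilon T$, and (4) gives the inequality. Each exceptional round contributes more than $\gamma\lambda$ to the left side. $\square$

**Comparison with the Original Statements.** CPT assume $\epsilon\le\min\{1/(32n^2m^2),\ \delta^2c(\mathbf A)^2/8\}$. Put $r=\epsilon^2\delta^2c(\mathbf A)^2/8$, so that $\gamma=\log(1+4r)\ge r/(1+r)$.

- Their Theorem 4.2 gives a gain of at least $r/(1+r)$ when $\lambda_t=1$. Our Theorem 4.3 gives $\gamma$.
- Their Theorem 4.3 gives a gain of at least $\frac{r}{1+r}\lambda-\frac{\epsilon^3}{1-\epsilon^3}(1-\lambda)$ when $\lambda_t\ge\lambda$, and so a positive gain for $\lambda>16\epsilon/(\delta^2c(\mathbf A)^2)$. Our bound $\gamma\lambda$ is at least as large, and is positive for every $\lambda>0$.
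- Their Theorem 4.5 gives infinitely many rounds with $\mathbb P[\mathbf z^t\in S_2]\ge1-\lambda$, for bounded initial support and $\lambda$ above the same threshold. Our Theorem 4.4 gives a set of rounds of density one, for every $\lambda>0$.

### 4.2 MWU IN ONE-POPULATION GAMES

Define $D_{jk}=A_{jj}+A_{kk}-A_{jk}-A_{kj}$ and $s(\mathbf A)=\frac12\max_{j,k}D_{jk}$. CPT consider the games in which every $D_{jk}$ is non-negative. In these games, play within a species pays at least as well as play between species.

**Jacobian Analysis.** Write $\mathbf L=\mathbf L_{\mathbf x}$, $\mathbf M=\mathbf L^\top\mathbf A\mathbf L$ and $\mathbf N=\mathbf M+\mathbf M^\top$. By (1), $\mathbf J=\mathbf I+\epsilon\mathbf A\mathbf L\mathbf L^\top$. So $\det\mathbf J=\det(\mathbf I+\epsilon\mathbf M)$, and
$$(\det\mathbf J)^2=\det(\mathbf I+\epsilon\mathbf N+\epsilon^2\mathbf M^\top\mathbf M).\tag{6}$$
Each column of $\mathbf L$ sums to zero, so $\mathbf N=-\mathbf L^\top\mathbf D\mathbf L$.

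**Theorem 4.5** *Let $\epsilon\le1/8$. Then $h(\mathbf p^{t+1})-h(\mathbf p^t)\ge\gamma\lambda_t$ for every $t$ in each of the following cases:*

*(a) every $D_{jk}\ge0$ and $\mathbf D\ne\mathbf 0$, with $\gamma=\epsilon\delta^2s(\mathbf A)$;*

*(b) $\mathbf D=\mathbf 0$ and $\mathbf A$ is non-trivial, with $\gamma=\frac12\log\big(1+\frac12\epsilon^2\delta^2c(\mathbf A)^2\big)$.*

*In both cases Theorem 4.4 holds with this $\gamma$, and with $n$ in place of $n+m$.*

**Proof:** Row $j$ of $\mathbf J-\mathbf I$ has absolute sum $\epsilon\sum_kx_k|A_{jk}-[\mathbf A\mathbf x]_j|\le1/4$. So $f$ is the identity plus a contraction in the maximum norm, and is injective. By (3), it suffices to show that $\log|\det\mathbf J|$ is non-negative everywhere and at least $\gamma$ on $S_1$. The proof of Theorem 4.4 then applies unchanged.

In case (b), $\mathbf N=\mathbf 0$, so (6) gives $(\det\mathbf J)^2\ge1+\epsilon^2\|\mathbf M\|_F^2$. Now apply (5) with $\mathbf y=\mathbf x$.

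In case (a), let $\tau=\mathbf x^\top\mathbf D\mathbf x\in[0,4]$. Since $\mathbf D$ has zero diagonal, (1) gives $\operatorname{tr}\mathbf N=\tau$. Moreover, $\mathbf L=\operatorname{diag}(\sqrt{\mathbf x})(\mathbf I-\sqrt{\mathbf x}\sqrt{\mathbf x}^\top)$, and the second factor is an orthogonal projection. Hence
$$\|\mathbf N\|_F^2\le\sum_{j,k}x_jx_kD_{jk}^2\le4\tau\le16.$$
The eigenvalues of $\epsilon\mathbf N$ therefore lie in $[-\frac12,\frac12]$, where $\log(1+u)\ge u-u^2$. In particular $\mathbf I+\epsilon\mathbf N$ is positive definite, so dropping the positive semidefinite term $\epsilon^2\mathbf M^\top\mathbf M$ in (6) cannot increase the determinant. Thus
$$2\log|\det\mathbf J|\ \ge\ \log\det(\mathbf I+\epsilon\mathbf N)\ \ge\ \epsilon\tau-4\epsilon^2\tau\ \ge\ \epsilon\tau/2\ \ge\ 0.$$
The largest entry $2s(\mathbf A)$ of $\mathbf D$ occurs at least twice, by symmetry. So $\tau\ge4\delta^2s(\mathbf A)$ on $S_1$. $\square$

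The step-sizes that CPT allow in these games are all at most $1/8$. Case (a) therefore implies their Theorems 4.7 and 4.8. Case (b) implies their Theorem 4.11, and also their Theorem 4.10 once $c(\mathbf A)$ in its growth rate is corrected to $c(\mathbf A)^2$.

This correction is necessary. If a game with $\mathbf D=\mathbf 0$ is scaled by $\theta\in(0,1]$, then (6) bounds the gain above by $\frac12\epsilon^2\|\mathbf M\|_F^2\le\frac12\epsilon^2\theta^2$. The printed lower bound at $\lambda=1$ has order $\epsilon^2\theta$, which is larger for small $\theta$.

## A OMWU IN TWO-PLAYER COORDINATION GAMES

In the coordination game $(\mathbf A,\mathbf A)$, let $\mathbf w(\mathbf z)=(\mathbf A\mathbf y,\mathbf A^\top\mathbf x)$. Optimistic MWU (OMWU) is the recursion
$$\mathbf z^1=\mathbf z^0,\qquad\mathbf z^{t+1}=\mathbf z^t+\epsilon\big(2\mathbf w(\mathbf z^t)-\mathbf w(\mathbf z^{t-1})\big)\quad(t\ge1).$$
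CPT use an estimate of Cheung & Piliouras (2020), obtained through a continuous-time analogue. We work directly with the recursion. Round $0$ is idle and round $1$ is an ordinary MWU step, so optimism takes effect from round $2$.

**Theorem A.1** *There is a constant $C=C(n,m)$ such that, in every non-trivial coordination game, for all $\epsilon\le1/16$ and $t\ge2$,*
$$h(\mathbf z^{t+1})-h(\mathbf z^t)\ \ge\ \tfrac12\epsilon^2\delta^2c(\mathbf A)^2\lambda_t-C\epsilon^3.$$

**Proof:** We use the maximum norm and its operator norm. Implied constants depend only on $n$ and $m$. The Jacobian of $\mathbf w$ is
$$\mathbf B=\begin{bmatrix}\mathbf 0&\mathbf A\mathbf L_{\mathbf y}\mathbf L_{\mathbf y}^\top\\\mathbf A^\top\mathbf L_{\mathbf x}\mathbf L_{\mathbf x}^\top&\mathbf 0\end{bmatrix}.$$
It satisfies $\|\mathbf B\|\le2$, $\operatorname{tr}\mathbf B=0$ and $\operatorname{tr}\mathbf B^2=2\|\mathbf L_{\mathbf x}^\top\mathbf A\mathbf L_{\mathbf y}\|_F^2$. Write $\mathbf B_t=\mathbf B(\mathbf z^t)$. The derivatives of $\mathbf B$ are bounded and $\|\mathbf z^t-\mathbf z^{t-1}\|\le3\epsilon$, so $\mathbf B_{t-1}=\mathbf B_t+O(\epsilon)$.

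The distances $d_t$ between two trajectories satisfy $d_1=d_0$ and $d_{t+1}\ge(1-4\epsilon)d_t-2\epsilon d_{t-1}$. By induction, $d_{t+1}\ge(1-8\epsilon)d_t\ge d_t/2$. So each map $\mathbf z^0\mapsto\mathbf z^t$ is injective.

Let $\mathbf Y_t$ be the Jacobian of this map. Differentiating the recursion gives $\mathbf Y_{t+1}=\mathbf R_t\mathbf Y_t$, where
$$\mathbf R_0=\mathbf I,\qquad\mathbf R_t=\mathbf I+2\epsilon\mathbf B_t-\epsilon\mathbf B_{t-1}\mathbf R_{t-1}^{-1}.$$
The inverses exist, because induction gives $\|\mathbf R_t-\mathbf I\|\le8\epsilon\le\frac12$ and $\|\mathbf R_t^{-1}\|\le2$. It follows that $\mathbf R_t=\mathbf I+\epsilon\mathbf B_t+O(\epsilon^2)$ for $t\ge1$. Substituting this back gives, for $t\ge2$,
$$\mathbf R_t=\mathbf I+\epsilon(2\mathbf B_t-\mathbf B_{t-1})+\epsilon^2\mathbf B_t^2+O(\epsilon^3).$$
For $\|\mathbf E\|\le\frac12$ we have $\log\det(\mathbf I+\mathbf E)=\operatorname{tr}\mathbf E-\frac12\operatorname{tr}\mathbf E^2+O(\|\mathbf E\|^3)$. Therefore
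$$\log\det\mathbf R_t=\tfrac12\epsilon^2\operatorname{tr}\mathbf B_t^2+O(\epsilon^3)=\epsilon^2\|\mathbf L_{\mathbf x^t}^\top\mathbf A\mathbf L_{\mathbf y^t}\|_F^2+O(\epsilon^3).$$
Applying (3) to the maps $\mathbf z^0\mapsto\mathbf z^{t+1}$ and $\mathbf z^0\mapsto\mathbf z^t$ gives $h(\mathbf z^{t+1})-h(\mathbf z^t)=\mathbb E[\log\det\mathbf R_t]$. Inequality (5) completes the proof. $\square$

If $C\epsilon\le\frac38\delta^2c(\mathbf A)^2$ and $\lambda_t\ge\lambda$, the gain is at least $\frac18\epsilon^2\delta^2c(\mathbf A)^2\lambda-C\epsilon^3(1-\lambda)$. This gives the bound of CPT's Theorem C.1 in every round $t\ge2$.

If $\mathbf z^0$ has bounded support, then (4) gives $h(\mathbf z^T)\le O(\log T)$. So for every $\lambda>2C\epsilon/(\delta^2c(\mathbf A)^2)$, infinitely many rounds must have $\lambda_t\le\lambda$. This is their Theorem C.2.
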